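\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Exact Steps Make a Proof of Retraining Sound?\\ Nearly Tight Bounds for Noisy SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model provider can certify machine unlearning by retraining and letting a verifier check each step. Zhang et al.\ (2024) showed that such a proof can be forged when the check allows a numerical error $\eps>0$. Exact checks, on the other hand, call for costly cryptography or trusted hardware. We determine how many exact checks are needed, up to logarithmic factors. Suppose that each of $T$ steps of SGD is checked to tolerance $\eps$, that the verifier supplies the randomness, and that honest retraining adds Gaussian noise of scale $\sigma$ per coordinate. Put $\rho=\eps/\sigma$. For $L$-smooth, possibly nonconvex losses and learning rate $\gamma\le 1/L$, we give an interactive verifier that evaluates
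\[
\widetilde O\big(1+T\rho^2+T\rho\sqrt{\gamma L}\big)
\]
steps exactly, in expectation and in any dimension. For every provider that stays within the tolerance, the released model is within total variation $\delta$ of honest retraining, when viewed without the messages and noise coins of the protocol. The dependence on $1/\delta$ is polylogarithmic. Without smoothness, $\widetilde O(T\rho)$ exact steps suffice. Once $T\min\{1,\rho^2\}$ exceeds a constant, both bounds, capped at $T$, are worst-case optimal up to logarithmic factors among black-box verifiers that add uncorrelated noise of the same variance.
\end{abstract}

\section{Introduction}

Machine unlearning (MUL) asks a model provider to remove the influence of specified data from a trained model \cite{cao,bourtoule}. The reference solution is to retrain on the remaining data. Since data owners cannot watch this happen, the provider may be required to supply a \emph{Proof of Retraining} (PoRT), a record of the retraining steps that a verifier can reproduce.

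Zhang, Chen, Shen and Li \cite{zhang} attacked this form of verification in two ways. Their retraining attack chooses mini-batches that imitate the deleted data. Their forging attack recycles the original training run and hides the discrepancy inside the verifier's error tolerance $\eps$. With a small enough learning rate, it passes any given $\eps>0$. They concluded that MUL verification lacks a strict guarantee and called for better methods.

The first attack can be stopped by letting the verifier draw the mini-batches \cite{zk}. The second exposes a harder problem. Honest accelerators do not agree bit for bit \cite{suliman}, so checks that use them need a tolerance. The provider then decides where each checkpoint lies within a ball of radius $\eps$. In real arithmetic, the last such decision can already encode all of the deleted data. The verifiers with $\eps=0$ discussed in \cite{zhang} remove this freedom by running the entire retraining inside a SNARK or an enclave. We ask how much of that expense is necessary:
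\begin{center}
\emph{If every step is checked up to a tolerance, how many steps must be evaluated exactly\\ before the released model is guaranteed to carry no trace of the deleted data?}
\end{center}

We answer this for SGD with Gaussian noise of scale $\sigma$, the type of update used in private learning and Langevin dynamics \cite{abadi,welling}. Our verifiers make no attempt to decide whether a small error is innocent. They use a few exact evaluations to correct the \emph{distribution} of the run. Write $\rho=\eps/\sigma$. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item As a first step, a simple coupling gives a verifier for arbitrary update functions with $O(T\rho\sqrt{\log(T/\delta)})$ expected exact steps. Under every provider that stays within the tolerance, the checkpoints are within total variation $\delta$ of honest retraining (Proposition~\ref{pro:step}).
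\item Our main result gives the same guarantee for the final model with $\widetilde O(1+T\rho^2+T\rho\sqrt{\gamma L})$ expected exact steps, when the loss is $L$-smooth (Theorem~\ref{thm:main}). It needs neither convexity nor a gradient bound, and it is independent of the dimension. Under Langevin scaling with $\eps=\Theta(\gamma)$, the order of tolerance that the forging attack exploits, the cost grows only polylogarithmically as $\gamma\to0$.
\item For $\gamma L\le1$ and $T\min\{1,\rho^2\}$ above a constant, we prove the worst-case lower bound $\Omega(T\min\{1,\rho^2+\rho\sqrt{\gamma L}\})$. It holds for all black-box verifiers that add centered, uncorrelated noise of variance at most $\sigma^2$, Gaussian or not (Theorem~\ref{thm:lower}).
\end{itemize}
The guarantees concern the released parameters, with the messages and noise coins of the protocol discarded. Appendix~\ref{app:scope} discusses this and the other modeling assumptions.

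\section{Related Works}

\subsection{Machine Unlearning}
Exact unlearning reproduces the distribution of a retrained model \cite{cao,bourtoule}, and certified removal relaxes equality to indistinguishability \cite{guo}. Ullah et al.\ \cite{ullah} obtain exact unlearning for noisy SGD from rejection sampling and reflection couplings. Ullah and Arora \cite{ullaharora} combine such couplings with a binary tree of partial sums. These algorithms are run by an honest party that can compute the discrepancy it has to correct. In our problem the discrepancy is chosen by an adversary, and computing it is the cost to be avoided.

\subsection{Verification for Machine Unlearning}

\textbf{Backdoor Verification.}
Data owners can plant triggers and later test whether they have disappeared \cite{sommer}. This tests one behavior of the model, and the retraining attack of \cite{zhang} passes it. A total variation guarantee covers all tests of the model at once.

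\smallskip\noindent\textbf{Reproducing Verification.}
Training records \cite{jia} are vulnerable to data ordering and forging \cite{shumailov,thudi,zhang}. Exact verification has been built from SNARKs and enclaves \cite{eisenhofer,weng}, and combined with verifiable batch sampling \cite{zk}. A second line of work studies how hard forging is, through reproduction errors \cite{suliman} or through the volume of forging sets and sequential audits \cite{dixit,hui}. A third develops checks that tolerate numerical error, either optimistically \cite{tao,ovig} or by interactive proofs for approximate arithmetic \cite{das}. Closest in purpose, Ge et al.\ \cite{ge} audit private training by hidden random checks and bound the cumulative deviation that can pass through the tolerance.

Results on tolerance of this kind control the size of a deviation or the chance of detecting it. However, tiny deviations can store data \cite{song}, and approximate checks need not compose \cite{zamir}. To our knowledge, the number of exact evaluations needed to control the law of the released model has not been determined before.

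\smallskip\noindent\textbf{Tools from Sampling and Privacy.}
Our first method combines known ingredients: the reflection coupling of Gaussians \cite{bourabee,ullah}, which also underlies speculative sampling of diffusions \cite{debortoli}, and the squeeze method \cite{marsaglia}. Our second method uses the Poisson acceptance rule from exact simulation \cite{beskos}, in the form given by Chen et al.\ \cite{fors}, and a variant of tree aggregation \cite{dnpr,css}. Its new ingredients are a correction of dimension-free length, a tree whose noise fits inside independent per-step noise, and a lazily evaluated trajectory. The lower bound uses a correlation statistic in the spirit of tracing attacks \cite{trace}. The general idea of sanitizing an untrusted party's output with fresh randomness appears in reverse firewalls \cite{firewall}.

\section{Threat Model}
The provider has trained on a dataset $\D$ and receives a request to delete $\D_u\subset\D$. The retained set $\D\setminus\D_u$, the loss and the hyperparameters are fixed, and the provider cannot alter them. The verifier draws the initialization and the mini-batches from $\D\setminus\D_u$, and then takes part in the retraining. As in \cite{zhang}, we assume that the deployed model is the one that the verification outputs.

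\paragraph{Adversary's Goal.}
The provider wants to be accepted while the law of the released model depends on $\D_u$. Any dependence counts, whether it improves accuracy or hides a message in the weights.

\paragraph{Adversary's Knowledge.}
The provider knows $\D$, the original training run and all the mini-batches. It is computationally unbounded and adaptive. It sees each coin of the verifier as soon as that coin is drawn, but cannot predict later coins.

\section{Methodology}
We set up the problem, present two verification methods, and state the lower bound. All proofs are in Appendix~\ref{app:proof}.

\subsection{Preliminary}

\paragraph{Notation.}
We condition on the initialization $w_0\in\R^d$ and the mini-batches. Step $t$ is then a fixed measurable map $g_t:\R^d\to\R^d$, and we write $b_t(w)=g_t(w)-w$. For SGD with mini-batch loss $\mathcal L_t$, we have $b_t=-\gamma\nabla\mathcal L_t$. If $\mathcal L_t$ is $L$-smooth, then $b_t$ is $\kappa$-Lipschitz with $\kappa=\gamma L$. \emph{Honest retraining} is
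\begin{equation}\label{eq:honest}
w_t=g_t(w_{t-1})+\sigma\xi_t,\qquad \xi_t\sim\Nor(0,\Id)\text{ independent},\qquad t=1,\dots,T.
\end{equation}
Let $\pi$ be the law of $w_T$. It does not involve $\D_u$. Throughout, $\eps,\sigma>0$, $\delta\in(0,1/2]$, and
\[
\rho=\eps/\sigma,\qquad N=\lceil\log_2(8T/\delta)\rceil .
\]
Note that $\eps$ is a Euclidean norm, whereas $\sigma$ is a scale per coordinate.

\paragraph{Checked Claims and Trusted Steps.}
The verifier learns about the maps $g_t$ in two ways, which correspond to the two thresholds considered in \cite{zhang}.
\begin{enumerate}[leftmargin=*]
\item \emph{Checked claim.} The verifier names $(t,w)$ and the provider answers $p$. The provider is rejected unless $\|p-g_t(w)\|\le\eps$.
\item \emph{Trusted step.} The verifier names $(t,w)$ and obtains $g_t(w)$ exactly.
\end{enumerate}
A verifier with no other access to the data is called \emph{black-box}. Its cost is the number $Q$ of trusted steps. Claims can be checked by an approximate proof, or by data owners who replay steps on ordinary hardware and raise a dispute when they see a violation. A trusted step needs a SNARK, an enclave, or a referee whom all parties accept. The setting of interest is one in which no such party can afford the whole run.

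\begin{definition}\label{def:sound}
A provider is \emph{compliant} if it always answers within $\eps$, and \emph{exact} if it always answers $g_t(w)$. A verifier is \emph{$\delta$-sound} if, with every compliant provider, it outputs a model whose law is within total variation $\delta$ of $\pi$.
\end{definition}

In particular, a sound verifier accepts honest providers with imprecise hardware. Soundness also constrains providers that risk rejection, and those that keep a key for decoding the model.

\begin{proposition}\label{pro:meaning}
Let the verifier be $\delta$-sound, with output $w$, and let the provider be arbitrary.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every measurable $B\subset\R^d$, $\Pr[\text{accept and }w\in B]\le\pi(B)+\delta$.
\item Suppose that, given the retained data, $\D_u$ is a discrete random variable taking each value with probability at most $p_0$. Let the provider keep an arbitrary $k$-bit note. The probability that it is accepted and that a given decoder recovers $\D_u$ from $w$ and the note is at most $2^kp_0+\delta$.
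\end{enumerate}
\end{proposition}
The term $2^kp_0$ is the usual bound for guessing from the note alone.

\subsection{First Verification Method (Stepwise Correction)}
Suppose the verifier adds fresh noise to a claim $p$. The result has law $\Nor(p,\sigma^2\Id)$, at total variation $O(\rho)$ from the correct law. A reflection coupling repairs the difference by moving the sample with probability $O(\rho)$. Whether to move depends on the unknown $g_t(w)$. However, the claim is fixed before the noise is drawn, so the likelihood ratio of the two laws is almost always within $\widetilde O(\rho)$ of one. The verifier can therefore draw the acceptance variable first, and request a trusted step only when that variable is extreme.

\begin{algorithm}[ht]
\caption{Stepwise Correction}\label{alg:step}
\begin{algorithmic}
\STATE \textbf{Input:} initialization $w_0$, rate $q\in[0,1]$. \quad\textbf{Output:} checkpoints $w_1,\dots,w_T$.
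\FOR{$t=1$ \textbf{to} $T$}
\STATE Obtain a checked claim $p_t$ for $g_t(w_{t-1})$.
\STATE Draw $\xi\sim\Nor(0,\Id)$ and $U$ uniform on $[0,1]$. Set $w_t\leftarrow p_t+\sigma\xi$.
\IF{$U<q$}
\STATE Compute $u=(g_t(w_{t-1})-p_t)/\sigma$ with a trusted step.
\STATE If $U<1-e^{\ip{\xi}{u}-\|u\|^2/2}$, set $w_t\leftarrow g_t(w_{t-1})+\sigma\big(\xi-2\ip{\xi}{u}u/\|u\|^2\big)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:step}
Let the maps $g_t$ be arbitrary, and let $q=\min\{1,\rho\sqrt{2\ln(T/\delta)}+\rho^2/2\}$. With every compliant provider, Algorithm~\ref{alg:step} has $\E Q=qT$, and the law of $(w_1,\dots,w_T)$ is within total variation $\delta$ of \eqref{eq:honest}. With $q=0$, the distance is at most $\rho\sqrt T/2$.
\end{proposition}

The last statement is ordinary composition of Gaussian mechanisms. It shows that noise alone is enough while $T\rho^2\le4\delta^2$.

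\subsection{Second Verification Method (Multiscale Correction)}
Only the final model is released, so it is wasteful to repair every step. Over $K$ steps the errors add up to at most $K\eps$, while the noise has scale $\sigma\sqrt K$. This suggests one correction per $K$ steps, needed with probability about $\rho\sqrt K$, for a total of $T\rho/\sqrt K$. We will reach $K\approx\min\{\rho^{-2},\kappa^{-1}\}$.

There are three obstacles. The verifier cannot afford to compute the sum of $K$ errors. The noise must remain independent across steps. Most seriously, until an error is corrected, all later gradients are evaluated at the wrong points, which creates further errors. We address these in turn.

\paragraph{Shifting a Gaussian by an Unknown Mean.}
The sum of the errors can be replaced by a few unbiased samples of it.

\begin{lemma}\label{lem:shift}
Let $M=6N$. There is a randomized procedure $z=\Shift(\xi;V_1,\dots,V_M)$ with the following properties.
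\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Always $\|z-\xi\|\le6\sqrt N$, and $z=\xi$ if all the $V_i$ are zero.
\item Let $\xi\sim\Nor(0,\Id)$, and let the $V_i$ be i.i.d.\ and independent of $\xi$, with mean $\Delta$ and $\|V_i\|\le1/(8\sqrt N)$. Then the law of $z$ is within total variation $4\cdot2^{-N}$ of $\Nor(\Delta,\Id)$.
\end{enumerate}
\end{lemma}

Plain rejection sampling would move $\xi$ by about $\sqrt d$. Property (i) keeps the dimension out of our bounds.

\paragraph{Windows.}
Let $K=2^J\le T$. A \emph{window} is a dyadic interval $I=\{(i-1)2^j+1,\dots,i2^j\}$ with $i\ge1$ and $0\le j\le J$. It is \emph{long} if $j=J$ and \emph{short} otherwise. A short window lies in a unique window $I^+$ of twice its length. Define
\[
\psi_I(t)=\min\Big\{1,\frac{(t-\max I+1)_+}{|I|}\Big\},\qquad
\phi_I=\begin{cases}\psi_I-\psi_{I^+}&I\text{ short},\\ \psi_I&I\text{ long}.\end{cases}
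\]
One should read $\phi_I(t)$ as the fraction of the errors made in $I$ that this window holds at time $t$. Each error is handed gradually to longer and longer windows. Windows ending after $T$ have $\phi_I=0$ on $\{0,\dots,T\}$ and are omitted from all sums, which leaves fewer than $2T$ windows. Set
\begin{equation}\label{eq:par}
\sigma_0=\frac{\sigma}{2\sqrt N},\qquad s_I=\sigma_0\sqrt{|I|},\qquad A=\frac{\sigma_0}{8\sqrt{NK}},\qquad C_{tI}=s_I\big(\phi_I(t)-\phi_I(t-1)\big).
\end{equation}

\begin{lemma}\label{lem:win}
The following hold for $0\le t\le T$ and $1\le\tau\le T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $0\le\phi_I(t)\le1$, with $\phi_I(t)=0$ for $t<\max I$, and $\sum_{I\ni\tau}\phi_I(t)=\mathbf 1[\tau\le t]$.
\item For each $j<J$, at most three windows of length $2^j$ have $\phi_I(t)\ne0$.
\item The $T\times T$ matrix $CC^\top$ satisfies $CC^\top\preceq\sigma^2\Id$.
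\end{enumerate}
\end{lemma}

By (iii), the verifier can draw centered Gaussian \emph{padding} vectors $n_1,\dots,n_T\in\R^d$ with joint covariance $(\sigma^2\Id-CC^\top)\otimes\Id$. If the $\zeta_I$ are independent standard Gaussians, independent of the padding, then the vectors $n_t+\sum_IC_{tI}\zeta_I$ are i.i.d.\ $\Nor(0,\sigma^2\Id)$.

\paragraph{A Visible and a Hidden Trajectory.}
The provider works on a visible trajectory $x_t$ and claims $p_t\approx g_t(x_{t-1})$. Each window will have a correction $h_I$, which is zero unless the window is \emph{active}. Only the corrections of long windows are applied to $x_t$. The others define a hidden trajectory and its errors:
\begin{equation}\label{eq:hidden}
y_t=x_t+\sum_{I\text{ short}}\phi_I(t)h_I,\qquad e_t=b_t(y_{t-1})-(p_t-x_{t-1}).
\end{equation}
Thus $e_t$ accounts both for the provider's deviation and for the evaluation at the wrong point. Let $\mathcal A_t$ be the set of active short windows with $\phi_I(t)\neq0$. The verifier tracks the following bound on $\|e_t\|$:
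\begin{equation}\label{eq:a}
a_t=\eps+6\kappa\sqrt N\sum_{I\in\mathcal A_{t-1}}s_I .
\end{equation}

When a window $I$ ends, the verifier draws its \emph{coins}, all independently. These are a standard Gaussian $\xi_I$, the coins of $\Shift$, and $M$ samples $(\tau_i,U_i)$ uniform on $I\times[0,1]$. Sample $i$ is \emph{live} if $U_i\le a_{\tau_i}/A$, and $I$ is \emph{active} if it has a live sample. Put
\begin{equation}\label{eq:h}
V_i=\mathbf 1[i\text{ is live}]\,\frac{A|I|}{a_{\tau_i}s_I}\,e_{\tau_i},\qquad
h_I=s_I\big(\Shift(\xi_I;V_1,\dots,V_M)-\xi_I\big).
\end{equation}

These definitions are not circular, since $e_t$ and $a_t$ involve only windows that end before $t$. The numbers $a_t$ and the live samples are known without any trusted step. The vectors $y_t,e_t,h_I$ are defined for all $t$ and $I$, but are \emph{computed only on demand} and then stored. Computing $h_I$ requires $e_\tau$ for its live samples. Computing $e_\tau$ requires the corrections of the windows in $\mathcal A_{\tau-1}$, and then one trusted step at $y_{\tau-1}$.

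\begin{algorithm}[ht]
\caption{Multiscale Correction}\label{alg:multi}
\begin{algorithmic}
\STATE \textbf{Input:} initialization $w_0$, window length $K$. \quad\textbf{Output:} model $y_T$.
\STATE Set $x_0\leftarrow w_0$ and draw the padding $n_1,\dots,n_T$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Obtain a checked claim $p_t$ for $g_t(x_{t-1})$, and compute $a_t$.
\STATE Draw the coins of every window that ends at $t$. If one of them is long, compute its $h_I$.
\STATE $x_t\leftarrow p_t+n_t+\sum_IC_{tI}\xi_I+\sum_{I\text{ long}}\big(\phi_I(t)-\phi_I(t-1)\big)h_I$.
\ENDFOR
\STATE Compute $h_I$ for $I\in\mathcal A_T$ and return $y_T$.
\end{algorithmic}
\end{algorithm}

We take $K$ to be the largest power of two with
\begin{equation}\label{eq:K}
1\le K\le T,\qquad N^6\rho^2K\le10^{-7},\qquad N^3\kappa K\le10^{-7}.
\end{equation}
If there is none, the verifier runs Algorithm~\ref{alg:step} with the rate of Proposition~\ref{pro:step}.

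\begin{theorem}\label{thm:main}
Suppose every $b_t$ is $\kappa$-Lipschitz. In every dimension, the verifier above is $\delta$-sound and asks for one claim per step. With every compliant provider, it satisfies $Q\le T$ and
\[
\E Q=O\big(N+N^6\,T\rho^2+N^{9/2}\,T\rho\sqrt\kappa\big),
\]
where the implied constant is absolute.
\end{theorem}

The proof has two parts. The hidden trajectory obeys the honest recursion identically, with noise that is $\delta$-close to independent Gaussians. Moreover, the on-demand recursion is dominated by a subcritical branching process, so each correction exposes only a few hidden steps.

\subsection{Optimality of the Two Methods}
A verifier that ignores the data leaks nothing, so a lower bound needs some requirement of fidelity. We use one that is much weaker than reproducing $\pi$.

\begin{definition}\label{def:faithful}
A verifier is \emph{$\sigma$-faithful} if, on every dataset and with the exact provider, its output has the law of the endpoint of a recursion $w_t=g_t(w_{t-1})+r_t$ in which $\E r_t=0$, $\E r_tr_t^\top\preceq\sigma^2\Id$, and $\E r_tr_\tau^\top=0$ for $t\ne\tau$.
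\end{definition}

The noise may depend on the data and have any shape. For instance, it may come from stochastic rounding.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa=\gamma L\in(0,1]$ and $T\min\{1,\rho^2\}\ge C_0$. Then there is an $L$-smooth loss $l(w;m)$, with scalar examples $m$ and dimension at most $1+\kappa T$, such that the following holds for one pass of SGD over $T$ examples, with batch size one and $w_0=0$.

Suppose a black-box verifier is $\sigma$-faithful and, on every dataset, its output law with each compliant provider is within total variation $1/10$ of its output law with the exact provider. Then, for some dataset and some compliant provider,
\[
\E Q\ge c_0\,T\min\{1,\rho^2+\rho\sqrt\kappa\}.
\]
\end{theorem}

The verifier may be adaptive, revisit steps, and request any number of claims at any points. If a faithful verifier always spends less than this bound, then a compliant provider can signal a bit of $\D_u$ through the outcome with advantage above $1/10$. Both of our verifiers satisfy the hypotheses when $\delta\le1/10$: with the exact provider all corrections vanish, and the output law is exactly $\pi$. Hence Theorem~\ref{thm:main} is optimal up to logarithmic factors in this range. Taking $\kappa=1$ shows the same for Proposition~\ref{pro:step} over arbitrary update functions.

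\section{Cost in Representative Regimes}
Table~\ref{tab:cost} collects the bounds. The figures below are consequences of the theorems, and we report no experiments.

\begin{table}[ht]
\centering
\caption{Expected trusted steps for $\rho\le1$ and $\delta\le1/10$. The lower bounds require $T\rho^2\ge C_0$.}\label{tab:cost}
\smallskip
\begin{tabular}{lll}
\toprule
Setting & Sufficient & Necessary\\
\midrule
Any updates, $T\rho^2\le4\delta^2$ & $0$ & \\
Any updates & $O(T\rho\sqrt N)$ & $\Omega(T\rho)$\\
$L$-smooth loss, $\gamma L\le1$ & $\widetilde O(1+T\rho^2+T\rho\sqrt{\gamma L})$ & $\Omega(T\rho^2+T\rho\sqrt{\gamma L})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Small Tolerance.}
Take $T=10^6$ and $\rho=10^{-3}$. Composition alone certifies only $\delta=1/2$. Algorithm~\ref{alg:step} reaches $\delta=10^{-9}$ with fewer than $0.84\%$ of the steps evaluated exactly on average, for any architecture.

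\paragraph{Small Learning Rate.}
The forging attack has verification error $O(\gamma)$ \cite[Proposition 4.4]{zhang}. Accordingly, let $\eps=\gamma\eps_0$, fix the training time $T_0=\gamma T$, and use the Langevin scaling $\sigma^2=2\gamma/\beta$. Exact verification costs $T_0/\gamma$ trusted steps, and Algorithm~\ref{alg:step} costs about $\gamma^{-1/2}$. Theorem~\ref{thm:main} gives
\[
\widetilde O\big(1+T_0\beta\eps_0^2+T_0\eps_0\sqrt{\beta L}\big),
\]
in which $\gamma$ appears only inside logarithms.

\paragraph{Utility.}
A sound verifier yields the utility of \eqref{eq:honest}, up to $\delta$. For smooth losses and stochastic gradients bounded by $G$, the noise changes the term $\gamma LG^2/2$ in the standard nonconvex SGD bound to $\gamma LG^2/2+Ld\sigma^2/(2\gamma)$. Any $\sigma\le\gamma G/\sqrt d$ at most doubles it. The dimension thus limits the affordable $\sigma$, although it does not affect the cost at a given $\rho$.

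\section{Conclusion}
Reproducing verification can have a strict guarantee at a positive tolerance. For noisy SGD, an interactive verifier can force the released model to have nearly the honest distribution against every compliant provider. For smooth losses with $\gamma L\le1$, once $T\min\{1,\rho^2\}$ exceeds a constant, the worst-case number of exact evaluations that a black-box verifier needs is $T\min\{1,\rho^2+\rho\sqrt{\gamma L}\}$ up to logarithmic factors. The constants and logarithms in Theorem~\ref{thm:main} are large, so Algorithm~\ref{alg:step} is the more practical method at present. We leave open whether $L$ can be replaced by a bound on the negative curvature alone.

\section*{Impact Statement}
These methods can give data owners stronger assurance that a retrained model does not depend on their deleted records. They certify a model. They cannot show that a provider has destroyed its other copies of the data, and should not be presented as doing so.

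\appendix
\section{Proof}\label{app:proof}
We write $\varphi$ for the standard Gaussian density. In the upper bounds we condition on the provider's own randomness, so the provider is deterministic.

\subsection{Proof of Proposition~\ref{pro:meaning}}
\begin{proof}
(i) Modify the provider so that it answers exactly from the first moment at which it would stop or violate the tolerance. The modified provider is compliant, and the two runs coincide whenever the original provider is accepted. Now apply Definition~\ref{def:sound}.

(ii) For each value $v$ of $\D_u$, let $B_v$ be the set of models that decode to $v$ under at least one note. Each model lies in at most $2^k$ of these sets. By (i), the probability in question is at most
\[
\sum_v\Pr[\D_u=v]\,\big(\pi(B_v)+\delta\big)\le2^kp_0+\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{pro:step}}
\begin{proof}
Clearly $\E Q=qT$. Consider first the algorithm with $q=1$. Condition on everything up to the claim $p_t$, so that $u$ is fixed and $\|u\|\le\rho$. Let $z=(w_t-p_t)/\sigma$. The unmoved samples contribute $\min\{\varphi(z),\varphi(z-u)\}$ to the density of $z$. For the moved samples, $\xi$ has density $(\varphi(\xi)-\varphi(\xi-u))_+$ and $z=u+O\xi$, where $O$ is the reflection with $Ou=-u$. Since $\xi=O(z-u)$ and $\xi-u=Oz$, they contribute $(\varphi(z-u)-\varphi(z))_+$. The total is $\varphi(z-u)$. So for $q=1$ the checkpoints have exactly the law \eqref{eq:honest}.

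Now let $q<1$ be as stated, and use the same coins. The two runs can first differ only at a step where
\[
q<1-e^{\ip{\xi}{u}-\|u\|^2/2}\le-\ip{\xi}{u}+\rho^2/2 .
\]
This forces $-\ip{\xi}{u}>\rho\sqrt{2\ln(T/\delta)}$, which has conditional probability at most $\delta/T$. A union bound gives the first claim.

For $q=0$, condition also on the unused variables $U$. Each $p_t$ is then a function of the earlier checkpoints. The chain rule bounds the Kullback--Leibler divergence from \eqref{eq:honest} by $T\rho^2/2$, and Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
Group the $V_i$ into $3N$ pairs. For a pair $(V,V')$ and $\zeta\in\R^d$, let $W=\ip{V}{\zeta}-\ip{V}{V'}/2$, and let $\overline W$ be $W$ clipped to $[-1/2,1/2]$. The procedure makes up to $N$ trials of the following form.
\begin{enumerate}[leftmargin=*]
\item Draw $k\sim\mathrm{Poisson}(1)$ and $\zeta\sim\Nor(0,\Id)$, and take the next $k$ unused pairs. Let $P$ be the orthogonal projection onto the span of their first members.
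\item Accept with probability $\prod(1/2+\overline W)$, where the product is over these $k$ pairs. On acceptance, stop with $z=\xi+P(\zeta-\xi)$.
\end{enumerate}
It returns $\xi$ instead if the pairs run out, if no trial accepts, or if $\|z-\xi\|>6\sqrt N$. Property (i) is immediate.

For (ii), consider the ideal procedure, which has unlimited pairs and trials and no cutoff on $\|z-\xi\|$. Acceptance depends on $\zeta$ only through $P\zeta$. Condition on the counts $k$, the pairs, the vectors $P\zeta$ and the decisions of all trials. For the accepted trial, both $(\Id-P)\zeta$ and $(\Id-P)\xi$ are then standard Gaussians on the kernel of $P$. Hence $z$ has the same law as the accepted $\zeta$.

Put $f(\zeta)=\E[W\mid\zeta]=\ip{\Delta}{\zeta}-\|\Delta\|^2/2$ and $\bar f(\zeta)=\E[\overline W\mid\zeta]$. Given $\zeta$, a trial accepts with probability
\[
\sum_{k\ge0}\frac{e^{-1}}{k!}\Big(\frac12+\bar f(\zeta)\Big)^k=e^{-1/2+\bar f(\zeta)} .
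\]
So the ideal output has density proportional to $\varphi e^{\bar f}$, while $\Nor(\Delta,\Id)$ has density $\varphi e^{f}$. Let $a=1/(8\sqrt N)$ and let $Z$ be a standard normal scalar. Since $|\ip{V}{V'}|/2\le1/4$, Jensen's inequality gives
\[
\int\varphi\,(f-\bar f)^2\le\E\big(|W|-\tfrac12\big)_+^2\le a^2\,\E\big(|Z|-2\sqrt N\big)_+^2\le a^2e^{-2N}.
\]
The last step uses $\varphi(x+c)\le e^{-c^2/2}\varphi(x)$ for scalars $x,c\ge0$. Also $|e^f-e^{\bar f}|\le|f-\bar f|\max\{e^f,e^{\bar f}\}$, $e^{2\bar f}\le e$, and $\int\varphi e^{2f}=e^{\|\Delta\|^2}$. By Cauchy--Schwarz,
\[
\int\varphi\,|e^f-e^{\bar f}|\le ae^{-N}\big(e+e^{1/64}\big)^{1/2}\le e^{-N}/4 .
\]
After normalization, the ideal output is therefore within total variation $e^{-N}/4$ of $\Nor(\Delta,\Id)$. Each trial accepts with probability at least $e^{-1/2}(1-e^{-N}/4)\ge1/2$.

The actual procedure departs from the ideal one in three events.
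\begin{itemize}[leftmargin=*]
\item The first $N$ trials all reject. This has probability at most $2^{-N}$.
\item They need more than $3N$ pairs. This has probability $\Pr[\mathrm{Poisson}(N)>3N]\le e^{(e-1)N-3N}\le e^{-N}$.
\item One of them has $k\le3N$ and $\|P(\zeta-\xi)\|>6\sqrt N$. Given $P$, the variable $\|P(\zeta-\xi)\|/\sqrt2$ is the norm of a standard Gaussian in at most $3N$ dimensions. It exceeds $\sqrt{3N}+2\sqrt N$ with probability at most $e^{-2N}$. Since $\sqrt2(\sqrt3+2)<6$, the event has probability at most $Ne^{-2N}\le e^{-N}$.
\end{itemize}
The four errors add up to at most $4\cdot2^{-N}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:win}}
\begin{proof}
(i) The ramp $\psi_{I^+}$ starts no earlier than $\psi_I$ and rises more slowly, so $0\le\psi_{I^+}\le\psi_I\le1$. Both vanish for $t<\max I$. The windows containing $\tau$ form a chain, and the sum telescopes to $\psi_{\{\tau\}}(t)=\mathbf 1[\tau\le t]$.

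(ii) Since $\max I^+\le\max I+|I|$, both ramps equal one for $t\ge\max I+3|I|-1$. So $\phi_I(t)\ne0$ forces $t-3|I|<\max I\le t$. This range contains three multiples of $|I|$.

(iii) Define the sequence $u_I(t)=\sqrt{|I|}\,(\psi_I(t)-\psi_I(t-1))$ for $t\ge1$. It is a unit vector supported on $\{\max I,\dots,\max I+|I|-1\}$. Hence the $u_I$ of windows of equal length are orthonormal. Column $I$ of $C$ is the restriction to $\{1,\dots,T\}$ of $\sigma_0(u_I-u_{I^+}/\sqrt2)$ if $I$ is short, and of $\sigma_0u_I$ if $I$ is long. Let $v\in\R^T$ be a unit vector, extended by zero. The short windows of a given length contribute to $\|C^\top v\|^2$ at most
\[
\sigma_0^2\sum_I\big(2\ip{u_I}{v}^2+\ip{u_{I^+}}{v}^2\big)\le4\sigma_0^2,
\]
because each $I^+$ occurs at most twice. The long windows contribute at most $\sigma_0^2$. Since $J+1\le N$, the total is at most $4N\sigma_0^2=\sigma^2$.
\end{proof}

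\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Suppose first that no $K$ satisfies \eqref{eq:K}, so that Algorithm~\ref{alg:step} is used. If $N^6\rho^2>10^{-7}$, then $Q\le T=O(N^6T\rho^2)$. Otherwise $N^3\kappa>10^{-7}$, and $\E Q=O(T\rho\sqrt N)=O(N^2T\rho\sqrt\kappa)$. From now on assume \eqref{eq:K}, and fix a compliant provider.

\smallskip\noindent\textbf{(1) Deterministic bounds.}
By Lemma~\ref{lem:shift}(i), $h_I=0$ for inactive windows, and $\|h_I\|\le6\sqrt Ns_I$ always. Therefore
\begin{equation}\label{eq:ea}
\|e_t\|\le\|g_t(x_{t-1})-p_t\|+\kappa\|y_{t-1}-x_{t-1}\|\le a_t .
\end{equation}
By Lemma~\ref{lem:win}(ii), the sum of $s_I$ over all short windows with $\phi_I(t-1)\ne0$ is at most $3\sigma_0\sum_{j<J}2^{j/2}\le8\sigma_0\sqrt K$. With \eqref{eq:par}, this gives
\begin{equation}\label{eq:mass}
6\kappa\sqrt N\sum_{I\text{ short},\ \phi_I(t-1)\ne0}s_I\le384\,\kappa NK\,A,
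\qquad\text{while}\qquad \frac{\eps}{A}=16N\rho\sqrt K .
\end{equation}
Now \eqref{eq:K} implies
\begin{equation}\label{eq:theta}
\frac{a_t}{A}\le16N\rho\sqrt K+384\,\kappa NK\le\theta:=\frac1{108N^2}.
\end{equation}

\smallskip\noindent\textbf{(2) The hidden trajectory follows the honest recursion.}
Let $E_I=\sum_{\tau\in I}e_\tau$, and define $\zeta_I$ by
\[
s_I\xi_I+h_I=E_I+s_I\zeta_I .
\]
Summing the updates of $x_t$ and using \eqref{eq:hidden}, we get
\[
y_t=w_0+\sum_{\tau\le t}(p_\tau-x_{\tau-1}+n_\tau)+\sum_I\phi_I(t)\,(E_I+s_I\zeta_I).
\]
Lemma~\ref{lem:win}(i) gives $\sum_I\phi_I(t)E_I=\sum_{\tau\le t}e_\tau$. Also $p_\tau-x_{\tau-1}+e_\tau=b_\tau(y_{\tau-1})$. Taking differences in $t$, we obtain the identity
\begin{equation}\label{eq:identity}
y_t=g_t(y_{t-1})+n_t+\sum_IC_{tI}\zeta_I,\qquad y_0=w_0 .
\end{equation}

\smallskip\noindent\textbf{(3) The noise has nearly the honest law.}
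Order the windows as their coins are drawn. Fix $I$, and condition on the padding and on the coins of all earlier windows. This determines $p_\tau$, $e_\tau$ and $a_\tau$ for all $\tau\le\max I$, whether or not the verifier has computed them. It also determines $\zeta_{I'}$ for all earlier windows $I'$.

Under this conditioning, the vectors $V_i$ in \eqref{eq:h} are i.i.d.\ and independent of $\xi_I$. By \eqref{eq:ea} and \eqref{eq:theta},
\[
\E V_i=\frac1{|I|}\sum_{\tau\in I}\frac{a_\tau}{A}\cdot\frac{A|I|}{a_\tau s_I}\,e_\tau=\frac{E_I}{s_I},
\qquad
\|V_i\|\le\frac{A|I|}{s_I}\le\frac{A\sqrt K}{\sigma_0}=\frac1{8\sqrt N}.
\]
Since $\zeta_I=\Shift(\xi_I;V_1,\dots,V_M)-E_I/s_I$, Lemma~\ref{lem:shift}(ii) shows that its conditional law is within $4\cdot2^{-N}$ of $\Nor(0,\Id)$.

There are fewer than $2T$ windows. Coupling them one at a time, the joint law of the padding and the $\zeta_I$ is within $8T\,2^{-N}\le\delta$ of the law in which the $\zeta_I$ are independent standard Gaussians, independent of the padding. Under that law, \eqref{eq:identity} is exactly \eqref{eq:honest}. By \eqref{eq:identity}, $y_T$ is a fixed function of the padding and the $\zeta_I$. Hence the verifier is $\delta$-sound.

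\smallskip\noindent\textbf{(4) Few samples are live.}
Let $\bar a=\max_{t\le T}\E a_t$, which is finite by \eqref{eq:theta}. The samples of a window are independent of the numbers $a_\tau$ for $\tau$ in that window. So each sample is live with probability at most $\bar a/A$, and each window is active with probability at most $M\bar a/A$. Taking expectations in \eqref{eq:a} and using \eqref{eq:mass} and \eqref{eq:K},
\[
\bar a\le\eps+384\,\kappa NKM\,\bar a\le\eps+\bar a/2 .
\]
Thus $\bar a\le2\eps$. The total number $\Lambda$ of live samples in long windows therefore satisfies
\begin{equation}\label{eq:roots}
\E\Lambda\le\frac TK\cdot M\cdot\frac{2\eps}{A}=\frac{192\,N^2T\rho}{\sqrt K}.
\end{equation}

\smallskip\noindent\textbf{(5) Each live sample is cheap to evaluate.}
Form a directed graph on $\{1,\dots,T+1\}$. Draw an edge $t\to\tau$ if some short window with $\phi_I(t-1)\ne0$ has a sample $(\tau,U)$ with $U\le\theta$. Every edge goes to a smaller vertex. By \eqref{eq:theta}, every live sample has $U\le\theta$. So computing $e_t$ uses at most one trusted step for each vertex reachable from $t$, including $t$. Computing $y_T$ is covered in the same way by the vertex $T+1$. The graph depends only on the independent samples, and not on the provider.

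Explore the graph from a given vertex, revealing the samples of a window when it is first met. By Lemma~\ref{lem:win}(ii), processing one vertex reveals at most $3JM\le18N^2$ new samples. If more than $k$ vertices are reachable, then at least $k$ of the samples revealed while processing the first $k$ vertices have $U\le\theta$. The successively revealed variables $U$ are independent and uniform. So this has probability at most
\[
\binom{18N^2k}{k}\theta^k\le(18eN^2\theta)^k=(e/6)^k\le2^{-k}.
\]
Take $k=2N$. Outside an event of probability at most $(T+1)2^{-2N}\le1/T$, every vertex reaches at most $2N$ vertices, and then $Q\le2N(\Lambda+1)$. In all cases $Q\le T$, since each $e_t$ is computed at most once. By \eqref{eq:roots},
\[
\E Q\le\frac{384\,N^3T\rho}{\sqrt K}+2N+1 .
\]
Maximality of $K$ gives $K^{-1/2}=O(T^{-1/2}+N^3\rho+N^{3/2}\sqrt\kappa)$. Together with $N^3\rho\sqrt T\le1+N^6T\rho^2$, this proves the stated bound.
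\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Reducing $\eps$ only shrinks the set of compliant providers, so we may assume $\rho\le1$. It suffices to prove $\E Q=\Omega(T\rho^2)$ in general, and $\E Q=\Omega(T\rho\sqrt\kappa)$ when $\rho^2\le\kappa$. In both cases we bound the average cost over a random dataset $m=(m_1,\dots,m_T)$ and a random provider. The examples will be i.i.d., so shuffling them beforehand makes no difference.

\smallskip\noindent\textbf{(1) The bound $T\rho^2$.}
Take $d=1$ and $l(w;m)=-mw/\gamma$, so that $g_t(w)=w+m_t$. Let $\alpha=9/(\rho\sqrt T)$, which is at most $1/2$ when $C_0\ge324$. For $S\in\{-1,1\}$, let the $m_t\in\{-\eps,\eps\}$ be i.i.d.\ with mean $S\alpha\eps$. The provider always claims $p=w$, which is compliant.

By faithfulness and Chebyshev's inequality, the output with the exact provider is within $4\sigma\sqrt T$ of $\sum_tm_t$ with probability at least $15/16$. With our provider, this probability drops by at most $1/10$. Since $\eps\le\sigma$, the sum $\sum_tm_t$ is within $4\sigma\sqrt T$ of its mean $9S\sigma\sqrt T$ with probability at least $15/16$. So the output has sign $S$ with probability at least $0.775$.

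The output laws for $S=1$ and $S=-1$ are thus at total variation at least $0.55$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $0.6$. Claims reveal nothing, and a trusted step reveals at most one new $m_t$. Each new $m_t$ contributes $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$ to the divergence. By the chain rule, for $S=1$,
\[
\E Q\ge0.2/\alpha^2=T\rho^2/405 .
\]

\smallskip\noindent\textbf{(2) A linear system that records block sums.}
Assume now $\rho^2\le\kappa$. Redefine $K=\lceil3/\kappa\rceil\le4/\kappa$, and let $n=\lfloor T/K\rfloor$. Since $T\ge C_0/\kappa\ge K$, we have $n\ge T/(2K)$. Let $B_j=\{(j-1)K+1,\dots,jK\}$ for $j\le n$. Put $H=50T\eps$, and let the examples range over $[-\eps,H+\eps]$. Consider the following system in $\R^n$, started at zero:
\begin{equation}\label{eq:linear}
w_{t,j}=\Big(1+\frac{\alpha_{t,j}}K\Big)w_{t-1,j}+\mathbf 1[t\in B_j]\,m_t+r_{t,j},\qquad
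\alpha_{t,j}=\begin{cases}-1&t\le jK,\\ 1&t>jK.\end{cases}
\end{equation}
Coordinate $j$ contracts until its block ends and expands afterwards. Define
\[
X_j=(1+1/K)^{jK-T}w_{T,j},\qquad \mu_j(m)=\sum_{t\in B_j}(1-1/K)^{jK-t}m_t .
\]
The difference $X_j-\mu_j(m)$ is a linear combination of the $r_{t,j}$. Its coefficients are $(1-1/K)^{jK-t}$ for $t\le jK$ and $(1+1/K)^{jK-t}$ for $t>jK$. They lie in $[0,1]$ and sum to at most $2K$. For noise as in Definition~\ref{def:faithful}, it follows that
\begin{equation}\label{eq:var}
\E\big(X_j-\mu_j(m)\big)^2\le2K\sigma^2 .
\end{equation}

\smallskip\noindent\textbf{(3) Realizing the system with one smooth loss.}
The iterates of \eqref{eq:linear} have second moments bounded uniformly over the datasets and the admissible noises. Choose $W$ so that all their coordinates stay in $[-W,W]$ with probability at least $0.995$. Choose smooth functions $f_1,f_2$, constant near $+\infty$ and near $-\infty$, such that $f_1(x)=x$ and $f_2(x)=x^2/2$ on $[-W,W]$, and
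\[
|f_1'|\le1,\qquad |f_1''|\le\frac1{K(H+\eps)},\qquad |f_2''|\le1 .
\]
Choose smooth compactly supported functions $\alpha_j,\chi_j$ on $\R$ with $|\alpha_j|\le1$, $\chi_j\ge0$ and $\sum_j\chi_j\le1$. We require them to equal $\alpha_{t,j}$ and $\mathbf 1[t\in B_j]$, respectively, within distance $1/4$ of $t-1$, for each $1\le t\le T$. Add a clock coordinate $\vartheta$ and define, for a single example $m$,
\[
\gamma\,l\big((\vartheta,w);m\big)=-v\vartheta-\sum_{j=1}^n\Big(\frac{\alpha_j(\vartheta/v)}{K}f_2(w_j)+m\,\chi_j(\vartheta/v)f_1(w_j)\Big).
\]
The $w$-block of the Hessian of $\gamma l$ is diagonal, with entries at most $2/K$ in absolute value. All other entries tend to zero uniformly as $v\to\infty$. So for large $v$ the Hessian has norm at most $3/K\le\kappa$, and $l$ is $L$-smooth. For large $v$, the update is also $2$-Lipschitz in $m$ at every point.

Enlarge $v$ further, so that all partial sums of the clock noise stay in $[-v/4,v/4]$ with probability at least $0.995$. On the two good events, induction shows that $\vartheta_t/v$ is within $1/4$ of $t$ and that $w_t$ follows \eqref{eq:linear}. Hence, with the exact provider, the verifier's output can be coupled to agree with \eqref{eq:linear} with probability at least $0.99$. From now on, $X_j$ is computed from the verifier's output.

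\smallskip\noindent\textbf{(4) Soundness forces a correlation.}
Let $m$ be uniform on $[0,H]^T$, and let $S_1,\dots,S_n$ be independent uniform signs, independent of $m$. Set $\tilde m_t=m_t+\eps S_j/2$ for $t\in B_j$, and $\tilde m_t=m_t$ for $t>nK$. Our provider answers every request using $\tilde m$ in place of $m$. It is compliant by (3). Put $R=10\sigma\sqrt{2K}$ and
\[
\omega=\frac{\eps}{2R}\sum_{i=0}^{K-1}(1-1/K)^i,
\]
so that $\mu_j(\tilde m)=\mu_j(m)+R\omega S_j$. The sum lies in $[K/2,K]$, and $\rho^2K\le4$. Hence
\begin{equation}\label{eq:omega}
\rho\sqrt K/57\le\omega\le1/10 .
\end{equation}
Let $Y_j=(X_j-\mu_j(m))/R$, and define
\begin{equation}\label{eq:Z}
Z=\sum_jS_j\sin\frac{X_j-\mu_j(\tilde m)}{R}=\cos\omega\sum_jS_j\sin Y_j-\sin\omega\sum_j\cos Y_j ,
\end{equation}
with $Z=0$ if the verifier rejects.

With the exact provider, the $Y_j$ are independent of the signs. So $|\sum_jS_j\sin Y_j|\le4\sqrt n$ except with probability $1/16$. For the system \eqref{eq:linear}, the bound \eqref{eq:var} gives $\E\sum_j(1-\cos Y_j)\le n/200$. So $\sum_j\cos Y_j\ge0.9n$ except with probability $1/20+1/100$. For each fixed $(m,S)$, passing to our provider changes probabilities by at most $1/10$. With our provider, therefore,
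\begin{equation}\label{eq:Zlow}
\Pr\big[Z\le4\sqrt n-0.8\,n\omega\big]\ge0.77 .
\end{equation}

\smallskip\noindent\textbf{(5) The correlation requires trusted steps.}
The law of $(\tilde m,S)$ is within total variation $T\eps/(2H)=1/100$ of the law in which $\tilde m$ is uniform on $[0,H]^T$ and independent of $S$. Work under the latter law. All claims are functions of $\tilde m$. Given $\tilde m$, a trusted step depends on at most one sign, namely that of the block containing its index.

Condition on $\tilde m$, the verifier's coins, and the signs of the blocks that it has queried. The output is then fixed, and the other signs remain independent and uniform. In the first expression in \eqref{eq:Z}, the queried blocks contribute at least $-Q$. The others contribute a centered sum of variance at most $n$. So $Z\ge-Q-4\sqrt n$ with probability at least $15/16$. Under the original law, this probability is at least $0.92$.

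Combining this with \eqref{eq:Zlow}, we have $Q\ge0.8\,n\omega-8\sqrt n$ with probability at least $0.69$. By \eqref{eq:omega}, $n\omega^2\ge T\rho^2/6500$, which is at least $400$ if $C_0$ is large enough. Then $8\sqrt n\le0.4\,n\omega$, and
\[
\E Q\ge\frac{n\omega}4\ge\frac{T\rho}{456\sqrt K}\ge\frac{T\rho\sqrt\kappa}{912}.\qedhere
\]
\end{proof}

\section{Scope of the Guarantee}\label{app:scope}

\paragraph{Messages and Coins.}
Soundness concerns the law of the released model. The claims themselves may encode $\D_u$, and the noise coins can expose them. For example, in Algorithm~\ref{alg:step}, subtracting the last noise vector from $w_T$ usually gives $p_T$. Claims and noise coins must therefore be discarded, and the noise must not be derived from a permanent public seed. The initialization and the mini-batches may stay public. Proposition~\ref{pro:meaning}(ii) bounds what a provider gains by secretly keeping $k$ bits.

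\paragraph{Inputs and Checks.}
The upper bounds assume that every claim is checked to tolerance $\eps$. They also assume that the provider cannot insert records into the retained set or choose the hyperparameters as a function of $\D_u$.

\paragraph{Model of Computation.}
We count trusted gradient evaluations. The verifier also samples Gaussians and performs vector arithmetic in every round, and we treat these operations as exact. Theorem~\ref{thm:lower} is a worst-case statement about black-box verifiers that must accept all $\eps$-accurate hardware. It does not cover verifiers that read the data and exploit a closed form of the loss, or that require the provider to compute exactly.

\end{document}
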